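\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{Definition}{Definition}
\newtheorem{Remark}{Remark}
\newtheorem{Example}{Example}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\Sgn}{\operatorname{Sgn}}
\newcommand{\diag}{\operatorname{diag}}

\title{Distributed Robust Seeking of Nash Equilibrium under Coupled Unmodeled Dynamics: An Exact Network Condition for RISE Observers with Large Signum Gains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies Nash equilibrium seeking by players whose dynamics contain disturbances and unmodeled terms that couple them. Ye showed that a consensus-based strategy with Robust Integral of the Sign of the Error (RISE) observers converges semi-globally when its consensus gain, its linear observer gains and its signum gains are made large in turn. We keep this strategy and determine what it requires when the signum gains $\beta_i$ are large. Suppose that the communication digraph is strongly connected and that the uncertainty-free seeking dynamics are locally exponentially stable. Let $\ell_{ij}$ bound the Jacobian of the $C^1$ unmodeled terms at the equilibrium, and let $\alpha_i$ be the sum of the two linear gains of player $i$. Then large multiples of $\beta$ work for all such terms if and only if every nonempty set $S$ of players has a member $i$ with $\sum_{j\in S}\ell_{ij}\beta_j<\alpha_i\beta_i$. The convergence is exponential from any prescribed compact part of the uncertainty-free region of attraction, for observers that start at or near the measured actions with bounded errors. In particular, if the signum gains are suitably spread, $\alpha_i>\ell_{ii}$ suffices however strong the couplings are. The bound on the second derivative of the disturbances is replaced by an integral Zygmund condition on the first, whose order cannot be relaxed for this strategy. The results are applied to mobile sensor networks.
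\end{abstract}

\section{Introduction}
In a networked game, a player usually cannot observe all the actions on which its cost depends. Consensus-based strategies let each player estimate these actions and follow its own partial gradient at the estimate \cite{YeHu}. When the players are physical systems, the strategy must also withstand disturbances and modeling errors. Disturbances generated by exosystems were treated in \cite{Romano,HeHuang}, and uncertain nonlinear players with bounded disturbances were treated by adaptive control in \cite{Huang}.

The closest work to ours is that of Ye \cite{Ye}. There, the dynamics of player $i$ contain a disturbance $d_i(t)$ and an unknown term $g_i(\x)$ that depends on the actions of all players. Each player estimates their sum by an extended state observer of RISE type \cite{Xian}, with linear gains $k_i,c_i$ and a signum gain $\beta_i$. Theorem 2 of \cite{Ye} gives semi-global asymptotic convergence for strongly monotone games on undirected graphs, with smooth $g_i$ and bounded $\dot d_i,\ddot d_i$. The consensus gain, $k_i$, $c_i$ and $\beta_i$ are taken sufficiently large in this order. An event-triggered version for digraphs appears in \cite{Event}. For tracking problems, RISE feedback is now known to give exponential convergence \cite{Patil22}, also under saturation \cite{Patil25} and output feedback \cite{OFB}. \textbf{The usual RISE analysis assigns the disturbance to the signum gain and dominates the state-dependent uncertainty by the linear gains. The linear gains that it prescribes therefore grow with the couplings and with the initial set.}

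\textbf{This paper shows that such domination is unnecessary, and finds the condition that replaces it.} The observation error of player $j$ changes at a rate of about $\beta_j$ at most. A player with a much larger signum gain sees this error as a slowly varying disturbance and rejects it. That player then ceases to excite the others, and the argument can be repeated. If the process stops at some set of players, this set can sustain a synchronous oscillation. For the unchanged strategy of \cite{Ye}, our contributions are the following.
\begin{enumerate}
\item We give a necessary and sufficient condition under which large multiples of a signum gain vector handle all $C^1$ unmodeled terms with given Jacobian bounds at the equilibrium. The game is only required to have locally exponentially stable uncertainty-free dynamics. For observers started at or near the measured actions, convergence is exponential on compact parts of the uncertainty-free region of attraction.
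\item We identify the two extreme cases. Some choice of signum gains works exactly when $k_i+c_i$ exceeds the bound on $\partial g_i/\partial x_i$ for every $i$, and the cross couplings play no role. All sufficiently large signum gains work exactly when an explicit matrix is Hurwitz.
\item We remove the bound on $\ddot d_i$. The derivative $\dot d_i$ may jump or be nowhere differentiable, provided that it is bounded and its second differences with step $\tau$ are $O(\tau)$ in the mean. No fixed gains cover a modulus of larger order.
\end{enumerate}
To our knowledge, the condition in the first item has not appeared before. Several ingredients are borrowed. Settling discontinuous loops one after another recalls the hierarchy of controls for first-order sliding modes \cite{Utkin}. The condition is a weighted, directed analogue of a graph having an empty core \cite{Lick,Seidman}. Our energy function combines the integration by parts behind RISE \cite{Xian} with the classical adiabatic invariant of an oscillator \cite{Arnold}. Recovery of the uncertainty-free trajectories is known for extended high-gain observers \cite{Freidovich}. Our necessity results concern the strategy of \cite{Ye} only. For instance, observers with a square-root injection can estimate signals that are merely Lipschitz \cite{Levant}.

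Section \ref{pre} fixes the notation and Section \ref{form} states the problem. Section \ref{main} contains the results, which Section \ref{app} applies to sensor networks. Section \ref{ex} works out examples and Section \ref{conc} concludes. The main proofs are collected in the Appendix.

\section{Preliminaries and notations}\label{pre}
Let $\mathcal N=\{1,\dots,N\}$ with $N\ge2$. A digraph on $\mathcal N$ has weights $a_{ij}\ge0$ with $a_{ii}=0$, where $a_{ij}>0$ means that $i$ receives from $j$. Its Laplacian is $\mathcal L$. The symbol $\|\cdot\|$ denotes the Euclidean norm and the induced matrix norm.

We put $\Sgn(s)=\{s/|s|\}$ for $s\ne0$ and $\Sgn(0)=[-1,1]$. A solution of a system containing $\Sgn$ is an absolutely continuous function that satisfies the inclusion almost everywhere. For the systems below, solutions exist and can be continued while they stay bounded \cite{Filippov}. If $e$ is $C^1$ and $\sigma\in\Sgn(e)$, then $\frac{d}{dt}|e|=\sigma\dot e$ almost everywhere, since $\dot e=0$ at almost every zero of $e$.

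Let $P$ be a square matrix with nonnegative off-diagonal entries, and let $s(P)$ be the largest real part of its eigenvalues. We use two facts of Perron--Frobenius theory \cite{Berman}. First, $s(P)$ is an eigenvalue with a nonnegative eigenvector. Second, if $Pp\ge\lambda p$ entrywise for some nonzero $p\ge0$, then $s(P)\ge\lambda$.

\section{Problem Formulation}\label{form}
Player $i\in\mathcal N$ has an action $x_i\in\mathbb R$, a cost $f_i(\x)$ with $\x=[x_1,\dots,x_N]^T$, and dynamics
\begin{equation}\label{plant}
\dot x_i=u_i+g_i(\x)+d_i(t),
\end{equation}
where $g_i$ and $d_i$ are unknown. Write $F_i=\partial f_i/\partial x_i$, and let $F$ and $g$ be the vectors with entries $F_i$ and $g_i$.

\begin{Definition}
A profile $\x^*$ is a Nash equilibrium if, for each $i$, $x_i^*$ minimizes $f_i$ when the other actions are held at their values in $\x^*$.
\end{Definition}

\begin{Assumption}\label{a1}
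The map $F$ is locally Lipschitz, $\x^*$ is a Nash equilibrium, and the communication digraph is strongly connected.
\end{Assumption}

With $e_i=x_i-\hat x_i$ and $\y_i=[y_{i1},\dots,y_{iN}]^T$, the RISE-based strategy of \cite{Ye} is
\begin{equation}\label{ctrl}
\begin{aligned}
u_i&=-F_i(\y_i)-\hat z_i,\\
\dot y_{ij}&=-\theta\bar\theta_{ij}\Big(\sum_{k}a_{ik}(y_{ij}-y_{kj})+a_{ij}(y_{ij}-x_j)\Big),\\
\dot{\hat x}_i&=u_i+\hat z_i+(k_i+c_i)e_i,\\
\dot{\hat z}_i&\in k_ic_ie_i+\beta_i\Sgn(e_i),
\end{aligned}
\end{equation}
where all gains are positive. Set $\alpha_i=k_i+c_i$ and $\zeta_i=g_i(\x)+d_i-\hat z_i$. Let $\phi$ stack $\x-\x^*$ and all the vectors $\y_i-\x^*$. Then
\begin{equation}\label{loop}
\dot\phi=\Phi(\phi)+B\zeta,\qquad \dot e_i=\zeta_i-\alpha_ie_i,
\end{equation}
where $B=[I_N\ \ 0]^T$. Here $\dot\phi=\Phi(\phi)$ is the \emph{nominal system}, which consists of $\dot x_i=-F_i(\y_i)$ and the equations for $y_{ij}$.

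\begin{Assumption}\label{a2}
The origin of the nominal system is locally exponentially stable. Its region of attraction is denoted by $\mathcal R$.
\end{Assumption}

Strongly monotone games satisfy this assumption for large $\theta$. This is the case $W=I$ of the next lemma, whose argument is that of \cite{YeHu,Ye}.

\begin{Lemma}\label{nominal}
Let Assumption \ref{a1} hold, and suppose that $(\x-\x^*)^TWF(\x)\ge m\|\x-\x^*\|^2$ for all $\x$, with $m>0$ and $W$ symmetric positive definite. For every compact set $\mathcal K$, Assumption \ref{a2} holds with $\mathcal K\subset\mathcal R$ for all sufficiently large $\theta$.
\end{Lemma}
\begin{proof}
Let $\xi=\x-\x^*$, and let $\eta$ stack the differences $y_{ij}-x_j$. Then $\dot\eta=-\theta H\eta-\mathbf 1\otimes\dot\xi$ with $H=\diag\{\bar\theta_{ij}\}(\mathcal L\otimes I+\diag\{a_{ij}\})$. By strong connectivity, $H$ is a nonsingular M-matrix, so $PH+H^TP=I$ has a positive definite solution $P$. Put $V=\frac12\xi^TW\xi+\eta^TP\eta$. On a sublevel set of $V$ containing $\mathcal K$,
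\[
\dot V\le-m\|\xi\|^2-(\theta-C)\|\eta\|^2+C\|\xi\|\|\eta\|,
\]
with $C$ independent of $\theta$. This form is negative definite for large $\theta$.
\end{proof}

Fix a matrix $\Lambda=[\ell_{ij}]$ with nonnegative entries. Its pattern need not be related to the communication graph.

\begin{Assumption}\label{a3}
The map $g$ is $C^1$, with $\partial_ig_i(\x^*)\le\ell_{ii}$ and $|\partial_jg_i(\x^*)|\le\ell_{ij}$ for $j\ne i$.
\end{Assumption}

\begin{Assumption}\label{a4}
Each $d_i:\mathbb R\to\mathbb R$ is Lipschitz, and there is $D>0$ such that $w=\dot d_i$ satisfies
\begin{equation}\label{zyg}
|w|\le D,\qquad \int_t^{t+1}|w(s+\tau)-2w(s)+w(s-\tau)|\,ds\le D\tau
\end{equation}
for all $t\in\mathbb R$ and $\tau\in(0,1]$.
\end{Assumption}

\begin{Remark}
Assumption \ref{a3} bounds the Jacobian at one point and does not restrict the growth of $g$. Condition \eqref{zyg} is an integral form of Zygmund's condition \cite{Zygmund}. It holds if $\dot d_i$ and $\ddot d_i$ are bounded, as in \cite{Ye}, with $\dot d_i$ extended to negative times by a constant. It also holds if $\dot d_i$ is bounded and has uniformly bounded variation on unit intervals, as for a triangular wave $d_i$. A further example is the nowhere differentiable function $\dot d_i(t)=\sum_{n\ge0}2^{-n}\cos(2^nt)$.
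\end{Remark}

The problem is to decide for which gains \eqref{ctrl} steers $\x$ to $\x^*$ under these assumptions.

\section{Main Results}\label{main}
We first state the network condition and its sufficiency. We then show that it is necessary and draw the consequences for gain selection.

\subsection{Convergence under a network condition}
For a vector $\beta$ of signum gains, define $\underline\beta=\min_i\beta_i$ and the margin
\begin{equation}\label{margin}
\delta(\beta)=\min_{\emptyset\ne S\subseteq\mathcal N}\ \max_{i\in S}\Big(\alpha_i-\sum_{j\in S}\ell_{ij}\frac{\beta_j}{\beta_i}\Big).
\end{equation}
The margin depends on $\beta$ only through the ratios of its entries. The inequality $\delta(\beta)\ge\delta_0$ holds if and only if the players can be relabeled so that
\begin{equation}\label{order}
\sum_{j\ge i}\ell_{ij}\beta_j\le(\alpha_i-\delta_0)\beta_i,\qquad i\in\mathcal N.
\end{equation}
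To obtain the labels, start with $S=\mathcal N$ and repeatedly remove a player that attains the maximum in \eqref{margin}. Conversely, under \eqref{order}, the first member of any $S$ gives a value of at least $\delta_0$. The condition can thus be checked without listing subsets.

We measure the closed-loop error by
\begin{equation}
\mathcal E=\|\phi\|+\|\zeta\|+\max_i\sqrt{\beta_i|e_i|}.
\end{equation}

\begin{Theorem}\label{th1}
Let Assumptions \ref{a1}--\ref{a4} hold. Fix positive gains $k_i,c_i$, a compact set $\mathcal K\subset\mathcal R$, and numbers $v,\delta_0>0$. There are positive constants $\beta^r,M,\lambda_0$, independent of $\beta$ and depending on the disturbances only through $D$, with the following property. If $\delta(\beta)\ge\delta_0$ and $\underline\beta\ge\beta^r$, then every solution of \eqref{plant}--\eqref{ctrl} with
\begin{equation}\label{init}
\phi(0)\in\mathcal K,\qquad\mathcal E(0)\le v
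\end{equation}
exists for all $t\ge0$ and satisfies
\begin{equation}\label{exp}
\mathcal E(t)\le Me^{-\lambda_0t}\mathcal E(0).
\end{equation}
Moreover, if $\phi^0$ is the nominal solution starting at $\phi(0)$, then $\sup_{t\ge0}\|\phi(t)-\phi^0(t)\|\to0$ as $\underline\beta\to\infty$, uniformly over these gains, disturbances and solutions.
\end{Theorem}
\begin{proof}
The proof is given in Appendix \ref{p1}.
\end{proof}

\begin{Remark}
In the setting of \cite[Theorem 2]{Ye}, take $\ell_{ij}=|\partial_jg_i(\x^*)|$ and use Lemma \ref{nominal}. The proof of Corollary \ref{co1} below shows that $\delta(\beta)\ge-s(\Lambda-\diag\{\alpha_i\})$ for every $\beta$. Hence all sufficiently large signum gains work as soon as $k_i+c_i>s(\Lambda)$ for all $i$. This single bound replaces the two nested thresholds for $k_i$ and $c_i$, and it does not depend on the initial set.

The initial sets differ in one respect: \eqref{init} bounds $\beta_i|e_i(0)|$, while \cite{Ye} bounds $|e_i(0)|$. The weighted quantity also occurs in the initial value of the Lyapunov function of \cite{Ye}. It places no restriction on the plant, since player $i$ measures $x_i$ and can set $\hat x_i(0)=x_i(0)$.
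\end{Remark}

\subsection{Necessity and selection of the gains}
\begin{Theorem}\label{th2}
Let Assumptions \ref{a1} and \ref{a2} hold, and fix positive gains $k_i,c_i,\beta_i$.
\begin{enumerate}
\item[(a)] If $\delta(\beta)\le0$, there is an affine $g$ satisfying Assumption \ref{a3} with the following property. For every positive multiple of $\beta$ and every $\varepsilon>0$, there are disturbances with $|\dot d_i|\le\varepsilon$ and $\varepsilon$-Lipschitz $\dot d_i$, and a solution, such that
\begin{equation}\label{fail}
\phi(0)=0,\quad e(0)=0,\quad\mathcal E(0)\le\varepsilon,\quad\text{but}\quad\x(t)\not\to\x^*.
\end{equation}
\item[(b)] Let $g=0$, and let $\varpi:(0,\infty)\to(0,\infty)$ be nondecreasing with $\varpi(\tau)/\tau\to\infty$ as $\tau\to0$. For every $\varepsilon>0$, there are disturbances with $|\dot d_i|\le\varepsilon$ and $|\dot d_i(t+\tau)-\dot d_i(t)|\le\varpi(\tau)$ for all $t$ and $\tau>0$, and a solution satisfying \eqref{fail}.
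\item[(c)] Let $g$ be $C^2$ and let all disturbances vanish. If $\partial_ig_i(\x^*)>\alpha_i$ for some $i$, then the equilibrium $(\phi,e,\zeta)=0$ is unstable.
\end{enumerate}
\end{Theorem}
\begin{proof}
The proof is given in Appendix \ref{p2}.
\end{proof}

By part (b), Theorem \ref{th1} becomes false if $D\tau$ in \eqref{zyg} is replaced by $\varpi(\tau)$, for example by $D\tau^a$ with $0<a<1$.

To combine the two theorems, let $\mathcal B$ be a set of positive gain vectors that is closed under positive scaling. Call $\mathcal B$ \emph{successful} if, for every $g$ satisfying Assumption \ref{a3}, every compact $\mathcal K\subset\mathcal R$ and all $D,v>0$, there is $\beta^r$ such that each $\beta\in\mathcal B$ with $\underline\beta\ge\beta^r$ gives $\x(t)\to\x^*$ under \eqref{zyg} and \eqref{init}.

\begin{Corollary}\label{co1}
Let Assumptions \ref{a1} and \ref{a2} hold, and fix positive gains $k_i,c_i$.
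\begin{enumerate}
\item[(a)] The ray of positive multiples of $\beta$ is successful if and only if every nonempty $S\subseteq\mathcal N$ contains a player $i$ with
\begin{equation}\label{core}
\sum_{j\in S}\ell_{ij}\beta_j<(k_i+c_i)\beta_i.
\end{equation}
\item[(b)] Some ray is successful if and only if $k_i+c_i>\ell_{ii}$ for all $i$.
\item[(c)] The set of all positive gain vectors is successful if and only if $\Lambda-\diag\{k_i+c_i\}$ is Hurwitz.
\end{enumerate}
\end{Corollary}
\begin{proof}
(a) The condition says that $\delta(\beta)>0$. Apply Theorems \ref{th1} and \ref{th2}(a).

(b) Necessity is \eqref{core} for singletons. For sufficiency, take $\beta_i=\varkappa^{-i}$. Then $\sum_{j>i}\ell_{ij}\beta_j/\beta_i\to0$ as $\varkappa\to\infty$, so \eqref{order} holds with some $\delta_0>0$ for large $\varkappa$.

(c) Put $P=\Lambda-\diag\{\alpha_i\}$. Given $\beta$, let $S$ attain the minimum in \eqref{margin}, and let $p$ equal $\beta$ on $S$ and zero elsewhere. Then $Pp\ge-\delta(\beta)p$, so $\delta(\beta)\ge-s(P)$. If $s(P)<0$, Theorem \ref{th1} applies with $\delta_0=-s(P)$. If $s(P)\ge0$, take a nonnegative eigenvector for $s(P)$, with support $S$. Any positive $\beta$ that agrees with it on $S$ has $\delta(\beta)\le-s(P)\le0$, and its ray is not successful.
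\end{proof}

\begin{Remark}
For one given $C^2$ map $g$, Corollary \ref{co1}(b) and Theorem \ref{th2}(c) settle the role of the linear gains, except at equality. If $k_i+c_i>\partial_ig_i(\x^*)$ for all $i$, suitable signum gains give \eqref{exp}. If the reverse strict inequality holds for some $i$, no signum gains give stability. In particular, arbitrarily small linear gains suffice when no $g_i$ depends on $x_i$.
\end{Remark}

\begin{Remark}
The signum gains need not all be distinct. Draw an edge $j\to i$ when $j\ne i$ and $\ell_{ij}>0$. Partition the players into groups that contain no directed cycle, and give each group one gain. If $\alpha_i>\ell_{ii}$ for all $i$ and the ratios between groups are large, then \eqref{core} holds. Indeed, take the group with the largest gain among those meeting $S$, and choose a member of $S$ in it with no incoming edge from the other such members. Two levels thus suffice for bipartite couplings.
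\end{Remark}

\section{Application to velocity-actuated mobile sensor networks}\label{app}
The connectivity control game of \cite{Stankovic}, in the form used in \cite{Ye}, has positions $x_i\in\mathbb R^2$ and, up to additive constants, costs
\begin{equation}\label{sensor}
f_i(\x)=x_i^Tr_{ii}x_i+x_i^Tr_i+\sum_{j\ne i}c_{ij}\|x_i-x_j\|^2.
\end{equation}
Here $c_{ij}\ge0$, and each $r_{ii}$ is symmetric, positive definite and strictly diagonally dominant. Apply \eqref{ctrl} to each of the $2N$ coordinates, and index $\Lambda$ and the observer gains by coordinates.

\begin{Corollary}\label{co2}
Consider \eqref{sensor} on a strongly connected digraph. For all sufficiently large $\theta$, Assumption \ref{a2} holds with $\mathcal R$ equal to the whole space. Theorems \ref{th1} and \ref{th2} and Corollary \ref{co1} then apply with coordinates in place of players.
\end{Corollary}
\begin{proof}
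The map $F$ is affine, and its matrix is strictly diagonally dominant with positive diagonal. Its eigenvalues therefore have positive real parts. The unique zero of $F$ is the Nash equilibrium, because $f_i$ is convex in $x_i$. The Lyapunov equation supplies $W$ in Lemma \ref{nominal}. The nominal system is linear, so its exponential stability is global. The proofs in the Appendix treat each scalar channel of \eqref{loop} without regard to which player owns it.
\end{proof}

\section{Examples}\label{ex}
The examples are analytical and do not rely on simulation. Assumptions \ref{a1} and \ref{a2} are in force.

\subsection{Connectivity control of five sensors}
\begin{Example}
The sensor example of \cite{Ye} has $x_{ij}^*=-\frac12$ and unmodeled terms $g_{11}=x_{21}$, $g_{12}=x_{22}$ and $g_{21}=x_{11}^2+x_{31}$, with $g_{ij}=x_{ij}$ in the other seven coordinates. Let $\Lambda$ be the entrywise absolute value of the Jacobian at $\x^*$. Condition \eqref{core} then says that $\alpha_{ij}>1$ in those seven coordinates, and that
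\[
\beta_{21}<\alpha_{11}\beta_{11}\quad\text{or}\quad\beta_{11}<\alpha_{21}\beta_{21}.
\]
Despite the quadratic term in $g_{21}$, only the common scale of the signum gains has to be adjusted to the initial set.
\end{Example}

\subsection{Games with strong couplings}
\begin{Example}
Let $N=2$, $\x^*=0$, $\alpha_1=\alpha_2=\alpha$, $\ell_{11}=\ell_{22}=0$ and $\ell_{12}=\ell_{21}=\ell$. A ray is successful exactly when
\[
\max\{\beta_1/\beta_2,\beta_2/\beta_1\}>\ell/\alpha.
\]
This example also shows that the compact set in Theorem \ref{th1} cannot be replaced by $\mathcal R$. Take quadratic costs, no disturbances and $g=\ell[x_2,x_1]^T$. In the variables $(\x,\y,\hat\x,\hat z)$, the closed loop is a linear system with matrix $A_0+\ell A_1$, driven by the bounded signum terms. The matrix $A_1$ is symmetric and has the simple eigenvalue $1$, whose eigenvector has $x_1=x_2$ and no other nonzero entries. For large $\ell$, the matrix $A_0+\ell A_1$ thus has a positive eigenvalue with a nearby left eigenvector. For any fixed $\beta$, solutions starting with large $x_1=x_2=\hat x_1=\hat x_2$ and all other states zero diverge.
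\end{Example}

\begin{Example}
Let $\alpha_i=\alpha$, and let $\Lambda$ be $\ell$ times the adjacency matrix of an undirected graph. Equal signum gains are successful exactly when $\alpha/\ell$ exceeds the degeneracy of the graph, which is the largest minimum degree of its subgraphs \cite{Lick}. Arbitrary large signum gains are successful exactly when $\alpha/\ell$ exceeds its spectral radius. For a star, these thresholds are $1$ and $\sqrt{N-1}$.

On dense graphs, small linear gains require a wide spread. For the complete graph, \eqref{order} gives $\sum_{j\ge i}\beta_j>(1+\ell/\alpha)\sum_{j>i}\beta_j$. Every successful ray therefore has $\max_i\beta_i/\underline\beta>(1+\ell/\alpha)^{N-1}/N$.
\end{Example}

\section{Conclusions}\label{conc}
For the RISE-based seeking strategy of \cite{Ye} with large signum gains, robustness to a class of coupled unmodeled terms is decided by condition \eqref{core}. Under this condition, the strategy inherits the exponential convergence of the nominal dynamics on compact sets, and no second derivative of the disturbances is needed. The condition is exact for the class defined by $\Lambda$, and a particular Jacobian in the class may allow more gain vectors. We have not computed the least admissible $\beta^r$, and we have not treated measurement noise or sampling.

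\appendices
\section{An estimate for one observer}
\begin{Lemma}\label{scalar}
For each $Q\ge1$ there is $C>0$ with the following property. Let $\beta\ge4Q$, $0\le\gamma\le\alpha\le Q$ and $0<r\le Q$, and let $J=[t_0,t_1]$ have length at most $Q$. Let $e$ have a Lipschitz derivative on $J$ and satisfy
\begin{equation}
\ddot e+\alpha\dot e=-\beta\sigma+w+q+h,\qquad\sigma\in\Sgn(e),
\end{equation}
almost everywhere. Suppose that $w$ satisfies \eqref{zyg} with $D\le Q$, that $q$ is $\gamma\beta$-Lipschitz with $|q|\le Q$, and that $|h|\le Qr$. If $R=\sqrt{\dot e^2+2\beta|e|}\le r$ on $J$, then, with $\mu=(\alpha-\gamma)/3$,
\begin{equation}\label{est}
R(t)\le e^{-\mu(t-t_0)}R(t_0)+\int_{t_0}^te^{-\mu(t-s)}|h(s)|\,ds+\frac{Cr}{\sqrt\beta},\qquad t\in J.
\end{equation}
\end{Lemma}
\begin{proof}
Constants in $O(\cdot)$ depend only on $Q$. We write $\simeq$ for equality up to a function whose $L^1(J)$ norm is $O(r^2/\beta)$. Note that $|\dot e|\le r$ and $|e|\le r^2/\beta$.

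\emph{Smoothing.} Put $\epsilon=r/\beta\le1$ and
\[
\bar w(t)=\frac1\epsilon\int_{-\epsilon}^{\epsilon}\Big(1-\frac{|s|}\epsilon\Big)w(t+s)\,ds.
\]
Let $\Delta_\tau^2w$ be the second difference in \eqref{zyg}. Then $\ddot{\bar w}=\epsilon^{-2}\Delta_\epsilon^2w$ and $\bar w-w=\epsilon^{-1}\int_0^\epsilon(1-s/\epsilon)\Delta_s^2w\,ds$. Hence $|\bar w|\le Q$, $|\dot{\bar w}|\le2Q/\epsilon$, and
\begin{equation}\label{moll}
\int_J|w-\bar w|=O(\epsilon),\qquad\int_J|\ddot{\bar w}|=O(1/\epsilon),\qquad\int_J\dot{\bar w}^2=O(1/\epsilon).
\end{equation}
The last bound follows from $\int_J\dot{\bar w}^2=[\bar w\dot{\bar w}]_{t_0}^{t_1}-\int_J\bar w\ddot{\bar w}$.

Set $\omega=(\bar w+q)/\beta$ and $p=-\alpha\dot e+h+w-\bar w$. Then
\[
\ddot e=\beta(\omega-\sigma)+p,\qquad|\omega|\le\frac{2Q}\beta\le\frac12,\qquad|\dot\omega|\le\frac{|\dot{\bar w}|}\beta+\gamma,\qquad\int_J|p|=O(r).
\]

\emph{Energy.} For $E=\frac12\dot e^2+\beta(|e|-\omega e)$, we have
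\begin{align}
\dot E&=p\dot e-(\dot{\bar w}+\dot q)e\simeq-\alpha\dot e^2+h\dot e-\dot qe-\dot{\bar w}e,\label{d1}\\
\tfrac d{dt}(e\dot e)&=\dot e^2-\beta|e|+\beta\omega e+pe\simeq\dot e^2-\beta|e|.\label{d2}
\end{align}
The term $\dot{\bar w}e$ is not small uniformly in $r$. To remove it, define
\[
Z=-\frac{\dot e\,(\dot e^2+3\beta|e|-\beta\omega e)}{3\beta^2(1-\omega^2)},\qquad\chi=\frac{4\omega}{3(1-\omega^2)}.
\]
If $\omega$ is constant and $p=0$, direct differentiation gives
\[
\tfrac d{dt}\big[\dot e\,(\dot e^2+3\beta|e|-\beta\omega e)\big]=4\beta\omega E-3\beta^2(1-\omega^2)e.
\]
In general, therefore,
\[
Z=O\Big(\frac{r^3}{\beta^2}\Big),\qquad\dot Z=e-\frac{\chi E}\beta+O\Big(\frac{r^2|p|+r^3|\dot\omega|}{\beta^2}\Big).
\]
By \eqref{moll}, $\int_J|\ddot{\bar w}Z|=O(r^2/\beta)$, $\int_J|\dot{\bar w}p|=O(\beta)$ and $\int_J|\dot{\bar w}\dot\omega|=O(\beta/r)$. Thus
\begin{equation}\label{d3}
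\tfrac d{dt}(\dot{\bar w}Z)\simeq\dot{\bar w}e-\dot{\bar w}\chi E/\beta.
\end{equation}

Let $\nu=\alpha-\mu$ and
\[
V=E+\nu e\dot e+\dot{\bar w}Z,\qquad U=2(1-\omega^2)^{-2/3}V.
\]
Then $U=R^2+O(r^2/\beta)$ pointwise, and $\dot U=2(1-\omega^2)^{-2/3}(\dot V+\chi\dot\omega V)$. We have $\chi=O(1/\beta)$, $\dot qV/\beta=O(r^2)$ and $\int_J|\dot{\bar w}(V-E)|=O(r^2)$. It follows that
\begin{equation}\label{d4}
\chi\dot\omega V\simeq\dot{\bar w}\chi E/\beta.
\end{equation}
Combining \eqref{d1}--\eqref{d4} and using $(1-\omega^2)^{-2/3}=1+O(\beta^{-2})$, we obtain
\[
\tfrac12\dot U\simeq-\mu\dot e^2-\nu\beta|e|-\dot qe+h\dot e.
\]
Since $\nu-\gamma=2\mu$, the right side is at most $-\mu R^2+|h|R$. So, with $\eta=C'/\beta$ for a suitable $C'=C'(Q)>0$,
\[
|U-R^2|\le\eta r^2,\qquad\dot U\le-2\mu R^2+2|h|R+\varrho,\qquad\int_J|\varrho|\le\eta r^2.
\]

\emph{Integration.} The function $Y=\sqrt{U+2\eta r^2}$ satisfies $R^2+\eta r^2\le Y^2\le R^2+3\eta r^2$. Hence
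\[
\dot Y\le-\mu Y+|h|+\frac{6\mu\eta r^2+|\varrho|}{2r\sqrt\eta}.
\]
The last term has integral $O(r\sqrt\eta)$. As $R\le Y$ and $Y(t_0)\le R(t_0)+r\sqrt{3\eta}$, this proves \eqref{est}.
\end{proof}

\section{Proof of Theorem \ref{th1}}\label{p1}
Let $\psi=\phi-Be$, which is $\phi$ with $\hat\x$ in place of $\x$. The closed loop is equivalent to
\begin{align}
\dot\psi&=\Phi(\psi+Be)+B\diag\{\alpha_i\}e,\label{slow}\\
\ddot e_i+\alpha_i\dot e_i&=-\beta_i\sigma_i+\dot d_i+\sum_j\partial_jg_i(\x)\dot e_j+n_i,\label{fast}
\end{align}
where $\sigma_i\in\Sgn(e_i)$ and
\begin{equation}\label{ni}
n_i=\sum_j\partial_jg_i(\x)\big(\alpha_je_j-F_j(\y_j)\big)-k_ic_ie_i.
\end{equation}
Relabel the players so that \eqref{order} holds, and put
\[
R_i=\sqrt{\dot e_i^2+2\beta_i|e_i|},\qquad X=\max\{\|\psi\|,R_1,\dots,R_N\}.
\]
Whenever $|e_i|\le\beta_i$ for all $i$, we have $|e_i|\le\sqrt{\beta_i|e_i|}$. In that case $X$ and $\mathcal E$ bound each other up to factors independent of $\beta$.

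The set $\mathcal R$ is open, so it contains a compact neighborhood $\mathcal K'$ of $\mathcal K\cup\{0\}$. By Assumption \ref{a2}, continuous dependence and compactness, there are $A\ge1$ and $\lambda>0$ such that nominal solutions starting in $\mathcal K'$ satisfy
\begin{equation}\label{nom}
\|\psi^0(t)\|\le Ae^{-\lambda t}\|\psi^0(0)\|.
\end{equation}
Let $\Omega$ be a closed ball about the origin that contains all points within distance $2$ of these solutions. Choose $L\ge\max\{1,\max_{i,j}\ell_{ij}\}$, independent of $\beta$, such that $\Phi$ is $L$-Lipschitz on $\Omega$ and, whenever $\psi,\phi\in\Omega$,
\begin{equation}\label{L}
\|\dot\psi-\Phi(\psi)\|\le L\|e\|,\qquad|\partial_jg_i(\x)|\le L,\qquad|n_i|\le L(\|\psi\|+\|e\|).
\end{equation}

Steps 1 and 2 concern an interval of length $T$. We write it as $[0,T]$, which is allowed because \eqref{zyg} is invariant under time shifts. For fixed $T$ and $\bar v$, the symbol $o(1)$ denotes a quantity that tends to zero as $\underline\beta\to\infty$. It does so uniformly in the gain ratios satisfying \eqref{order}, the disturbances, the solution and the number $v_0$ below.

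\emph{Step 1: bounded time intervals.} Put $L_1=(N+2)L$ and $C_1(T)=3Ae^{L_1T}$. Suppose that $\psi(0)\in\mathcal K'$ and $X(0)\le v_0$, where $0<v_0\le\bar v$. We claim that, for large $\underline\beta$, the solution exists on $[0,T]$ and satisfies
\begin{equation}\label{step1}
X(t)\le C_1(T)v_0,\qquad\|e(t)\|+\|\psi(t)-\psi^0(t)\|\le o(1)v_0,
\end{equation}
where $\psi^0$ is the nominal solution starting at $\psi(0)$.

Set $r=C_1(T)v_0$, and consider an initial interval on which $X\le r$ and $\|\psi-\psi^0\|\le1$. There, $\|e\|\le NX^2/\underline\beta\le o(1)X$, so $\psi,\phi\in\Omega$. Gronwall's inequality and \eqref{L} give the second bound in \eqref{step1}. Apply Lemma \ref{scalar} to \eqref{fast} with $w=\dot d_i$, $q=0$, $\gamma=0$ and
\[
h=\sum_j\partial_jg_i(\x)\dot e_j+n_i,\qquad|h|\le L_1X.
\]
The number $Q$ can be chosen independently of $\beta$ and $v_0$. Together with \eqref{nom}, the lemma yields
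\[
X(t)\le(A+o(1))v_0+L_1\int_0^tX(s)\,ds.
\]
Thus $X\le2Ae^{L_1T}v_0<r$ and $\|\psi-\psi^0\|\le\frac12$ for large $\underline\beta$. Neither of the assumed bounds can be reached, which proves the claim.

\emph{Step 2: contraction near the equilibrium.} Let $G=[\partial_jg_i(\x^*)]$ and
\[
\kappa(\rho)=\max_{i,j}\ \sup_{\|\x-\x^*\|\le2A\rho}|\partial_jg_i(\x)-G_{ij}|.
\]
Since $g$ is $C^1$, $\kappa(\rho)\to0$ as $\rho\to0$. Take $\rho>0$ such that $\mathcal K'$ contains the closed ball of radius $\rho$ about the origin. Suppose that $\|\psi(0)\|\le\rho$ and $X(0)\le v_0\le\bar v$. By Step 1, $\|\x-\x^*\|\le2A\rho$ on $[0,T]$ for large $\underline\beta$. Rewrite \eqref{fast} as
\[
\ddot e_i+(\alpha_i-G_{ii})\dot e_i=-\beta_i\sigma_i+\dot d_i+q_i+h_i,
\]
where
\[
q_i=\sum_{j>i}G_{ij}\dot e_j,\qquad h_i=\sum_{j<i}G_{ij}\dot e_j+\sum_j\big(\partial_jg_i(\x)-G_{ij}\big)\dot e_j+n_i.
\]
By \eqref{fast} and \eqref{step1}, $|\ddot e_j|\le\beta_j+C$, with $C$ independent of $\beta$. Hence \eqref{order} gives, for large $\underline\beta$,
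\[
|\dot q_i|\le\sum_{j>i}\ell_{ij}\beta_j+NLC\le(\alpha_i-G_{ii}-\delta_0/2)\beta_i.
\]
Also, $|q_i|$ and $|h_i|/r$ are bounded independently of $\beta$ and $v_0$. Lemma \ref{scalar} therefore applies with $\alpha=\alpha_i-G_{ii}\ge\delta_0$, $\gamma=\alpha-\delta_0/2$ and $\mu=\delta_0/6$. By \eqref{nom}--\eqref{step1},
\[
|h_i(t)|\le L\sum_{j<i}R_j(t)+LAe^{-\lambda t}v_0+\big(N\kappa(\rho)C_1(T)+o(1)\big)v_0.
\]
Consequently,
\[
R_i(t)\le e^{-\mu t}v_0+L\int_0^te^{-\mu(t-s)}\Big(\sum_{j<i}R_j(s)+Ae^{-\lambda s}v_0\Big)ds+\Big(\frac{N\kappa(\rho)C_1(T)}\mu+o(1)\Big)v_0.
\]
This system of inequalities is triangular. Put $\lambda_1=\min\{\lambda,\mu/2\}$. Induction on $i$, together with the bound on $\psi$, gives
\begin{equation}\label{tri}
X(t)\le C_2\big(e^{-\lambda_1t}+\kappa(\rho)C_1(T)+o(1)\big)v_0,\qquad t\in[0,T],
\end{equation}
where $C_2\ge A$ depends only on $N,L,A$ and $\mu$.

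Now fix $T$ with $C_2e^{-\lambda_1T}\le\frac14$, and then fix $\rho$ with $C_2\kappa(\rho)C_1(T)\le\frac18$. Neither choice depends on $\bar v$. For every $\bar v$ and all sufficiently large $\underline\beta$, \eqref{nom}, \eqref{step1} and \eqref{tri} show that
\begin{equation}\label{contract}
\|\psi(0)\|\le\rho,\ \ X(0)\le v_0\le\bar v\quad\Longrightarrow\quad\|\psi(T)\|\le\rho,\ \ X(T)\le v_0/2.
\end{equation}

\emph{Step 3: conclusion.} Under \eqref{init}, $|e_i(0)|\le v^2/\beta_i$. For large $\underline\beta$, we thus have $\psi(0)\in\mathcal K'$ and $X(0)\le v'$, with $v'$ independent of $\beta$. Choose $T_1$ such that all nominal solutions starting in $\mathcal K'$ have norm at most $\rho/2$ at time $T_1$. Let $v_0\in(0,v']$ be any upper bound for $X(0)$.

For large $\underline\beta$, Step 1 gives $\|\psi(T_1)\|\le\rho$ and $X\le C_1(T_1)v_0$ on $[0,T_1]$. Apply \eqref{contract} repeatedly with $\bar v=C_1(T_1)v'$, and use Step 1 within each interval. For $n=0,1,\dots$, we obtain
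\[
X(t)\le2^{-n}C_1(T)C_1(T_1)v_0,\qquad T_1+nT\le t\le T_1+(n+1)T.
\]
Taking the infimum over $v_0$ proves \eqref{exp} with $\lambda_0=(\ln2)/T$.

Finally, on any fixed interval $[0,T']$, Step 1 and $\|e(0)\|=o(1)$ give $\|\phi-\phi^0\|=o(1)$. For $t\ge T'$, both $\phi$ and $\phi^0$ are uniformly small when $T'$ is large, by \eqref{exp} and \eqref{nom}. This proves the last assertion. \hfill$\square$

\section{Proof of Theorem \ref{th2}}\label{p2}
For (a) and (b), we prescribe the observer errors and compute disturbances that produce them. For $\tau_0>0$, define $\pi$ by
\[
\pi(t)=t(\tau_0-t)/2\quad\text{on }[0,\tau_0],\qquad\pi(t+\tau_0)=-\pi(t).
\]
Then $\pi$ is $C^1$, $|\pi|\le\tau_0^2/8$, $|\dot\pi|\le\tau_0/2$, and $\ddot\pi\in-\Sgn(\pi)$ almost everywhere. Given a nonempty set $S$, put $e_i=\beta_i\pi$ and $\sigma_i=-\ddot\pi$ for $i\in S$, and $e_i=\sigma_i=0$ otherwise. Thus $\ddot e_i=-\beta_i\sigma_i$ for all $i$. Below, $O(\cdot)$ refers to $\tau_0\to0$ with all gains fixed.

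Let $\psi$ solve \eqref{slow} with $\psi(0)=0$. Near the origin, \eqref{slow} is the nominal system plus a term of size $O(\tau_0^2)$. Choose $T$ with $Ae^{-\lambda T}\le\frac12$ in \eqref{nom}. Gronwall's inequality gives $\|\psi(t+T)\|\le\frac12\|\psi(t)\|+O(\tau_0^2)$, with the bound $A\|\psi(t)\|+O(\tau_0^2)$ in between. For small $\tau_0$, the solution therefore exists for all $t\ge0$, and $\sup_t\|\psi(t)\|=O(\tau_0^2)$.

If the disturbances are chosen so that \eqref{fast} holds, then
\[
\phi=\psi+Be,\qquad\zeta_i=\dot e_i+\alpha_ie_i,\qquad\hat z_i=g_i(\x)+d_i-\zeta_i
\]
define a solution of \eqref{plant}--\eqref{ctrl}. It has $\phi(0)=0$, $e(0)=0$ and $\mathcal E(0)=O(\tau_0)$.

Suppose that $\x(t)\to\x^*$ along this solution. The matrix $-H$ in the proof of Lemma \ref{nominal} is Hurwitz, so $\y_i\to\x^*$ and $F_i(\y_i)\to0$. The integral of $\zeta_i=\dot x_i+F_i(\y_i)$ over $[2n\tau_0,(2n+1)\tau_0]$ then tends to zero. For $i\in S$, however, it equals $\alpha_i\beta_i\tau_0^3/12$ for every $n$. This contradiction shows that \eqref{fail} holds for small $\tau_0$. It remains to choose $S$, $g$ and the disturbances. In each case, $\dot d_i$ is extended to $t<0$ by its value at zero.

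(a) Since $\delta(\beta)\le0$, there is a nonempty $S$ with $\sum_{j\in S}\ell_{ij}\beta_j\ge\alpha_i\beta_i>0$ for all $i\in S$. Define $g(\x)=G(\x-\x^*)$, where
\[
G_{ij}=\ell_{ij}\,\frac{\alpha_i\beta_i}{\sum_{l\in S}\ell_{il}\beta_l}\quad\text{for }i,j\in S,
\]
and $G_{ij}=0$ otherwise. Then $0\le G_{ij}\le\ell_{ij}$. The matrix $G$ does not change when $\beta$ is scaled, so we may write $\beta$ for the multiple under consideration. By construction, $\sum_jG_{ij}\dot e_j=\alpha_i\dot e_i$ for every $i$. Hence \eqref{fast} holds with $\dot d_i=-n_i$.

By \eqref{ni}, $n_i$ is a locally Lipschitz function of $(\psi,e)$ that vanishes at the origin. We have $\psi,\dot\psi,e=O(\tau_0^2)$ and $\dot e=O(\tau_0)$. So $|\dot d_i|=O(\tau_0^2)$, and $\dot d_i$ has Lipschitz constant $O(\tau_0)$. Both are at most $\varepsilon$ for small $\tau_0$.

(b) Take $S=\{1\}$ and $\dot d_i=\alpha_i\dot e_i+k_ic_ie_i$. Then \eqref{fast} holds with $g=0$. For $\tau_0\le1$,
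\[
|\dot d_i|\le C\tau_0,\qquad|\dot d_i(t+\tau)-\dot d_i(t)|\le C\min\{\tau,\tau_0\},
\]
with $C$ independent of $\tau_0$. Choose $\tau_0$ so small that $C\tau_0\le\varepsilon$ and $C\tau\le\varpi(\tau)$ on $(0,\tau_0]$. As $\varpi$ is nondecreasing, the required bound holds for all $\tau>0$.

(c) Set $e_j\equiv\zeta_j\equiv0$ for $j\ne i$, and solve the remaining equations starting from $\phi=0$, $e_i=0$ and a small $\zeta_i\ne0$. In a small neighborhood $\mathcal U$ of the equilibrium, $|\frac d{dt}g_j(\x)|\le\beta_j$. While the state stays in $\mathcal U$, this is therefore a solution of the full system, with $\sigma_j=\beta_j^{-1}\frac d{dt}g_j(\x)$ for $j\ne i$.

Put $b(\x)=\partial_ig_i(\x)-\alpha_i$ and $\nu=b(\x^*)/3>0$. Equation \eqref{fast} becomes $\ddot e_i=b(\x)\dot e_i-\beta_i\sigma_i+n_i$. For
\[
V=\tfrac12\dot e_i^2+\beta_i|e_i|-n_ie_i-\nu e_i\dot e_i,
\]
we find
\[
\dot V=(b(\x)-\nu)\dot e_i^2+\nu\beta_i|e_i|-e_i\big(\dot n_i+\nu b(\x)\dot e_i+\nu n_i\big).
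\]
Since $g$ is $C^2$, \eqref{loop} and \eqref{ni} show that $n_i$, $\dot n_i$ and $\dot e_i$ are bounded near the equilibrium by a constant times $\|(\phi,e,\zeta)\|$. After shrinking $\mathcal U$, we have $R_i^2/4\le V\le R_i^2$ and $\dot V\ge\nu R_i^2/4\ge\nu V/4$ in $\mathcal U$. As $V(0)>0$, the solution leaves $\mathcal U$, however small $\zeta_i(0)$ is. \hfill$\square$

\end{document}
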